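\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\qedsymbol}{\hfill $\blacksquare$}
\newcommand{\focs}{\textsc{Focs}}
\newcommand{\bal}{\textsc{Balance}}
\newcommand{\pb}{\textsc{Pb}}
\newcommand{\rb}{\textsc{Rb}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}

\title{The Energy Lost in Following a Charging Profile Online with Job-Specific Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator who has bought an aggregated power profile for a fleet of electric vehicles (EVs) must divide it among the vehicles as they arrive. Winschermann et al.\ showed that, because of maximum charging rates, no online rule always succeeds, even if the profile is that of a feasible schedule. We ask how much energy has to go undelivered.

We construct instances on which every online rule, even a randomized one, loses more than $21.5\%$ of the energy in expectation. The profiles in these instances are feasible, but we do not require them to be energy-optimal.

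We also give two rules, both for release times and deadlines on a known time grid. The first applies when every EV that arrives after time $0$ needs its full charging rate, as in the original counterexample. It is optimal for this class, where the worst-case loss is exactly $\phi^{-2}e^{-1/\phi}\approx 20.59\%$ and $\phi$ is the golden ratio. The second allows arbitrary arrivals and loses less than $28.2\%$. By contrast, if the profile is only revealed over time, the optimal worst-case loss is exactly $1/e\approx 36.8\%$.
\end{abstract}

\section{Introduction}
The total power drawn by a large parking lot is often fixed before the electric vehicles (EVs) arrive, for example by a day-ahead purchase or by an agreement with the grid operator. A controller then has to divide this power among the EVs without knowing who will come later. Each EV has an arrival time, a departure time, an energy demand and a maximum charging rate. A poor division leaves power unused at one moment and demand unmet at another.

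Winschermann, Antoniadis, Gerards, Hoogsteen and Hurink~\cite{WAGHH} model EV charging as speed scaling~\cite{YDS} with job-specific speed limits. Without speed limits, Earliest Deadline First follows the aggregated profile of any feasible schedule. With speed limits, they prove that no deterministic online rule does so on all instances. Their proof uses two instances of four jobs each, on which the best rule fails to deliver $1/16$ of the energy. This leaves open whether a correct prediction of the profile can always be followed almost perfectly.

Related impossibility results are known for multiprocessor scheduling~\cite{DM} and for deferrable loads with uncertain supply~\cite{Sub}. One response is to give the online rule extra capacity, as in~\cite{PSTW} for processors and in~\cite{sLLF} for EVs. We keep the capacity fixed and measure the work delivered. For this objective, with job-dependent values, Alinia et al.~\cite{Alinia} give guarantees that tend to one half for large stations. Without values, the water-filling method for online matching~\cite{KP} gives $1-1/e$, which is the best previous guarantee that we know for our setting. The matching lower bound~\cite{KVV} does not apply to charging. It needs a graph whose future edges are hidden, whereas an EV discloses all of its options on arrival.

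In this work we obtain the following results. Losses are fractions of the total demand, and the profile is that of some feasible schedule. Our rules assume a known time grid. Our lower bounds hold with or without one, and also for randomized rules.
\begin{itemize}
    \item We show that every online rule loses more than $0.2155$ on some instance, although it knows the profile in advance.
    \item We determine the optimal loss for the class that contains the counterexample of~\cite{WAGHH}, in which jobs released after time $0$ have no flexibility. If these jobs hold a share $\eta$ of the demand, the optimal worst-case loss is
    \begin{align}\label{eq:lambda}
        \lambda(\eta)=\begin{cases}
            \eta\, e^{-\eta/(1-\eta)} & \text{if } \eta\le 1/2,\\
            (1-\eta)/e & \text{if } \eta\ge 1/2.
        \end{cases}
    \end{align}
    Its maximum is $0.2058\ldots$
    \item We give a rule for arbitrary arrivals that loses less than $0.282$. More generally, under any time-varying power limit that is known in advance, it delivers at least $0.718$ times the offline optimum. This exceeds $1-1/e=0.632\ldots$
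    \item We show that advance knowledge is needed to beat $1-1/e$. If the profile is revealed slot by slot, the optimal worst-case loss is exactly $1/e$.
\end{itemize}
We do not close the gap between $0.2155$ and $0.282$ for arbitrary arrivals.

Our rules use several ideas from online matching. The closest work is that of Kumar et al.~\cite{Kumar} on semi-online matching, where a predicted set of vertices is sure to arrive and an unknown fraction $\delta$ is added. They combine a balanced plan with water-filling and obtain the tight fractional ratio $1-\delta e^{-\delta}$. Our first rule has the same two ingredients, and the same function underlies~\eqref{eq:lambda}. In our setting, however, predicted capacity is withdrawn, speed limits must be respected, and hard instances must be built from time windows. We account for gains in the primal--dual style of~\cite{DJK}. The idea of assigning work both on arrival and at expiry, which our second rule uses, appears in the eager water-filling of Huang et al.~\cite{Huang}.

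Section~\ref{sec:problem} defines the model. Section~\ref{sec:lower} constructs the hard instances, and Section~\ref{sec:rules} presents and analyzes the rules. Section~\ref{sec:conclusion} closes with open questions.

\section{Problem statement}\label{sec:problem}
In this section, we fix the notation and define the loss of a rule. The underlying model is \emph{Deadline-Based Speed-Scaling with Speed Limits (DSL)} from~\cite{WAGHH}. Jobs stand for EVs and work stands for charged energy. We write $a^+=\max\{a,0\}$.

Time starts at $0$ and is divided into \emph{slots} $M_1,\dots,M_m$ of arbitrary lengths $|M_i|$, which are known in advance. Job $j$ has a workload $p_j$, a speed limit $\ell_j$ and a window $[r_j,d_j)$ that is a union of slots. It can receive at most $c_{i,j}=\ell_j|M_i|$ work in a slot $M_i$ of its window. For all other slots, $c_{i,j}=0$.

A \emph{partial schedule} $x$ consists of amounts $0\le x_{i,j}\le c_{i,j}$ with $\sum_i x_{i,j}\le p_j$ for all $j$. It is \emph{complete} if $\sum_i x_{i,j}=p_j$ for all $j$. A \emph{profile} gives each slot a volume $v_i\ge0$, that is, an aggregated speed $v_i/|M_i|$. We put $V=\sum_i v_i$.

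\begin{defn}
A partial schedule $x$ is \emph{within} the profile if $\sum_j x_{i,j}\le v_i$ for all $i$. The profile is \emph{exact} for an instance if some complete schedule $o$ has $\sum_j o_{i,j}=v_i$ for all $i$.
\end{defn}

\begin{defn}
An \emph{online rule} receives the profile at time $0$ and learns of job $j$ at time $r_j$. At the start of each slot $M_i$, it fixes the amounts $x_{i,j}$, so that they form a partial schedule within the profile. If the profile is exact, the \emph{loss} of the rule is $V-\sum_{i,j}x_{i,j}$.
\end{defn}

A job is \emph{early} if $r_j=0$ and \emph{late} otherwise. It is \emph{rigid} if $p_j=\ell_j(d_j-r_j)$. The \emph{late share} $\eta$ is the fraction of the total workload that belongs to late jobs. Rigid jobs model uncontrolled EVs and other inflexible load. All late jobs in the counterexample of~\cite{WAGHH} are rigid.

An operator may prefer to complete every job and deviate from the profile. The \emph{imbalance} of a complete schedule $x'$ is $\sum_i|v_i-\sum_j x'_{i,j}|$. The next lemma shows that our bounds on the loss also hold for half the imbalance.

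\begin{lem}\label{lem:imbalance}
For exact profiles, an online rule with loss $D$ can be turned into an online algorithm that completes all jobs with imbalance at most $2D$. Conversely, such an algorithm with imbalance $2D$ yields an online rule with loss $D$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:imbalance}:}
Given the output $x$ of the rule, put
\[
x'_{i,j}=\max\Big\{x_{i,j},\ p_j-\sum_{k<i}x'_{k,j}-\sum_{k>i}c_{k,j}\Big\}.
\]
By induction, the remaining work of $j$ never exceeds the sum of its remaining $c_{k,j}$. Hence $x'_{i,j}\le c_{i,j}$, and $j$ receives at least $p_j$. It receives no more: either $x'$ agrees with $x$ on $j$, or the second term is the larger one in some slot, after which $j$ runs at its limit and finishes exactly. So $x'$ is complete and $x'\ge x$. Both the profile and the slot loads of $x'$ dominate the slot loads of $x$, each by $D$ in total. The imbalance is therefore at most $2D$.

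Conversely, scale $x'$ down to $v_i$ in each overloaded slot. Since the loads of $x'$ sum to $V$, the work removed is half the imbalance.
\qedsymbol

\section{Lower bounds}\label{sec:lower}
In this section, we first show that speed limits can confine a job to a path in a tree (Section~\ref{sec:trees}). We then place a random instance on the tree (Section~\ref{sec:random}) and derive three lower bounds from it (Section~\ref{sec:bounds}). The arguments only involve the total work per slot, so they also cover rules that change speeds inside a slot.

\subsection{Preliminaries on trees}\label{sec:trees}
Take an ordered rooted tree and a number $\Delta>1$. Create a slot $M_u$ for each node $u$, and arrange the slots in \emph{preorder}. Give $M_u$ the length $\Delta^{\mathrm{post}(u)}$, where $\mathrm{post}(u)$ is the position of $u$ in \emph{postorder}. We count a node as lying below itself.

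For a node $u$ and a leaf $f$ below $u$, a \emph{path job} $(u,f)$ with workload $p$ is released at the start of $M_u$, is due at the end of $M_f$, and has speed limit $p/|M_f|$.

\begin{lem}\label{lem:path}
The speed limit allows a path job $(u,f)$ to receive its whole workload $p$ in any one slot on the path from $u$ to $f$. It allows at most $p/(\Delta-1)$ in all other slots together.
\end{lem}
\textit{Proof of Lemma~\ref{lem:path}:}
A node on the path does not precede $f$ in postorder, so its slot has length at least $|M_f|$. Any other node in the window precedes $f$ in preorder and is not an ancestor of $f$. It therefore also precedes $f$ in postorder. The slots of these nodes have total length at most $|M_f|\sum_{k\ge1}\Delta^{-k}=|M_f|/(\Delta-1)$.
\qedsymbol

\subsection{A random instance with a fixed profile}\label{sec:random}
Fix integers $N\ge b_1\ge\dots\ge b_G\ge2$ and let $K=b_1\cdots b_G$. We will only need $G=1$ and $G=2$. Take the complete $K$-ary tree with its root at depth $1$ and its leaves at depth $N$. The volume $v_u$ of slot $M_u$ is the number of leaves below $u$. Thus $V=NK^{N-1}$.

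Each node gets a \emph{type} in $\{1,\dots,G+1\}$. The root has type $1$. A node of type $g\le G$ at depth at most $N-b_g$ \emph{marks} a uniformly random set of $K/b_g$ of its children, using fresh randomness. These children get type $g+1$. Other nodes mark nothing, and every unmarked child inherits the type of its parent. The jobs are as follows.
\begin{itemize}
    \item Let $u$ be the root or a marked node, and let its type be $g\le G$. For each leaf $f$ below $u$, there is a path job $(u,f)$ with workload $b_g$.
    \item For each node $u$ of type $G+1$, there is a rigid job with window $M_u$ and workload $v_u$.
\end{itemize}
Intuitively, each slot should be spent on the subtrees that are about to receive new jobs. An online rule only learns which subtrees these are once the slot has passed.

\begin{lem}\label{lem:exact}
The profile is exact for every outcome of the marking.
\end{lem}
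\textit{Proof of Lemma~\ref{lem:exact}:}
The rigid jobs fill the slots of type $G+1$. Consider a path job $(u,f)$ where $u$ has type $g$. If its path contains a marked node other than $u$, run the whole job at the parent of the first such node. Otherwise, run one unit at each of the last $b_g$ nodes of the path. These nodes exist, because $u$ is either the root or has depth at most $N-b_{g-1}+1\le N-b_g+1$. By Lemma~\ref{lem:path}, the speed limits are respected. In both cases, the job only uses nodes of type $g$.

Now let $u'$ be a node of type $g\le G$. If its depth is at most $N-b_g$, it receives $b_g$ units for each of the $v_{u'}/b_g$ leaves below its marked children. Otherwise, it receives one unit for each leaf below it. Either way, its load is $v_{u'}$.
\qedsymbol

Let $\pi_g$ be the probability that a given leaf has type $g$. By symmetry, it is the same for all leaves.

\begin{lem}\label{lem:loss}
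On the random instance, every online rule has expected loss at least
\[
V\bigg(\sum_{g=1}^{G}\pi_g\Big(1-\frac{b_1+\dots+b_g}{N}\Big)-\frac1{\Delta-1}\bigg).
\]
\end{lem}
\textit{Proof of Lemma~\ref{lem:loss}:}
By conditioning on the random bits of the rule, we may assume that it is deterministic. For a leaf $f$ below $u$, let $X_{u,f}$ be the work done in $M_u$ on path jobs that end at $f$. If $u$ has a rigid job, add a share $1/v_u$ of the work done on that job. Then $\sum_f X_{u,f}\le v_u$. By Lemma~\ref{lem:path}, the delivered work that is not counted in any $X_{u,f}$ is at most $V/(\Delta-1)$.

Let $S_g$ be the sum of $X_{u,f}$ over all pairs in which $f$ has type $g$. We bound its expectation in two ways.

First, fix $u$ and condition on the choices made by all nodes strictly before $u$ in preorder. These determine the jobs released up to and including the start of $M_u$, and hence all $X_{u,f}$. The choices of $u$ and its descendants are still random. By symmetry, all leaves below $u$ have the same conditional probability $\pi_{u,g}$ of being of type $g$. The conditional expected contribution of $u$ to $S_g$ is thus at most $v_u\pi_{u,g}$. Since $\mathbb E[\pi_{u,g}]=\pi_g$, summing over $u$ gives
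\begin{align}\label{eq:supply}
\mathbb E[S_g]\le\pi_gV.
\end{align}

Second, let $f$ be a leaf of type $g\le G$. No node on the path from the root to $f$ has a rigid job, and the path jobs ending at $f$ have total workload $b_1+\dots+b_g$. There are $V/N$ leaves, so
\begin{align}\label{eq:demand}
\mathbb E[S_g]\le\pi_gV\,\frac{b_1+\dots+b_g}{N}.
\end{align}
Apply \eqref{eq:demand} for $g\le G$ and \eqref{eq:supply} for $g=G+1$. The claim follows from $\sum_{g=1}^{G+1}\pi_g=1$.
\qedsymbol

\subsection{Resulting bounds}\label{sec:bounds}
\begin{thm}\label{thm:lower}
Fix $\varepsilon>0$ and an online rule, which may be randomized. In each of the following cases, there is an instance with an exact profile on which the rule has the stated expected loss.
\begin{enumerate}
    \item[(i)] For any $\eta\in(0,1)$, the loss is at least $(\lambda(\eta)-\varepsilon)V$, where the late share is $\eta$ and all late jobs are rigid.
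    \item[(ii)] With unrestricted late jobs, the loss is at least $(\lambda_2-\varepsilon)V$, where
    \[
    \lambda_2=\tfrac17\big(3e^{-3/4}+e^{-7/4}-e^{-5/2}\big)=0.21554\ldots
    \]
    \item[(iii)] If the rule only learns $v_i$ at the start of $M_i$, the loss is at least $(1/e-\varepsilon)V$, even though all jobs are early.
\end{enumerate}
\end{thm}
\textit{Proof of Theorem~\ref{thm:lower}:}
It suffices to bound the expected loss on a random instance, since some outcome is at least as bad as the average.

For (i), put $L=\min\{1,\eta/(1-\eta)\}$. Take $G=1$, $b_1=b$ and $N=b+\lfloor bL\rfloor$. The path jobs are early and have total workload $W=bK^{N-1}$. All other jobs are late and rigid, and their share is at most $\eta$. By Lemma~\ref{lem:loss} and $N\le2b$, the expected loss is at least
\begin{align}\label{eq:onegen}
W\bigg(\frac{N-b}{b}\Big(1-\frac1b\Big)^{N-b}-\frac2{\Delta-1}\bigg).
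\end{align}
The factor after $W$ tends to $Le^{-L}$ as $b,\Delta\to\infty$. If necessary, append one slot filled by one rigid job to raise the late share to exactly $\eta$. No other job can use this slot, so \eqref{eq:onegen} remains valid. Now $W=(1-\eta)V$, and $(1-\eta)Le^{-L}=\lambda(\eta)$.

For (ii), take $G=2$, $N=7k$, $b_1=4k$ and $b_2=2k$. As $k\to\infty$, we have $\pi_1=(1-\frac1{4k})^{3k}\to e^{-3/4}$. A leaf has type $2$ if exactly one node on its path is marked. Summing over the depth $d$ of that node's parent gives
\begin{align*}
\pi_2&=\sum_{d=1}^{3k}\Big(1-\frac1{4k}\Big)^{d-1}\frac1{4k}\Big(1-\frac1{2k}\Big)^{5k-d}\\
&\to\int_0^3\tfrac14e^{-t/4}e^{-(5-t)/2}\,dt=e^{-7/4}-e^{-5/2}.
\end{align*}
Lemma~\ref{lem:loss} gives the fraction $\frac37\pi_1+\frac17\pi_2-\frac1{\Delta-1}$, which tends to $\lambda_2$ as $k,\Delta\to\infty$.

For (iii), take $G=1$, $b_1=b$ and $N=2b$. Delete the rigid jobs and set the volumes of their slots to zero. The new profile is exact and has total volume $W$. A rule that learns this profile slot by slot can be simulated on the original instance, with the rigid jobs served in full. The simulation has the same loss, so \eqref{eq:onegen} applies with $L=1$.
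\qedsymbol

\section{Online scheduling rules}\label{sec:rules}
In this section, we show that parts (i) and (iii) of Theorem~\ref{thm:lower} are tight, and we bound the loss for arbitrary arrivals. Our two rules reserve capacity for part of each job and distribute the remaining capacity by a common subroutine. We describe this subroutine first.

\subsection{Preliminaries on balancing}\label{sec:balance}
When job $j$ becomes known, it is cut into \emph{pieces} $(k,j)$, one for each slot $M_k$ of its window. Their sizes satisfy
\begin{align}\label{eq:cut}
0\le z_{k,j}\le c_{k,j},\qquad\sum_k z_{k,j}=p_j.
\end{align}
Each piece gets parameters $w_{k,j}\in[0,1]$ and $L_{k,j}\ge0$ with $w_{k,j}L_{k,j}\le1$. We drop the indices when the piece is clear. A piece has a \emph{reservation} of $(1-wL)z$, which may only be served in its home slot $M_k$. The other $wLz$ units may be served anywhere in the window of $j$. They are tracked by a counter $h$, which starts at $L$. Serving $wz\delta$ of these units lowers $h$ by $\delta$.

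In slot $M_i$, the subroutine \bal\ is offered a volume $q_i\ge0$. It considers all pieces with $wz>0$ of jobs whose window contains $M_i$, and chooses decrements $\delta\in[0,h]$ that maximize
\[
\sum_{(k,j)} wz\int_{h-\delta}^{h}(1-e^{-t})\,dt
\]
subject to
\begin{subequations}
\begin{align}
\sum_{(k,j)} w_{k,j}z_{k,j}\delta_{k,j}&\le q_i,\label{eq:slot}\\
\sum_{k\ne i}w_{k,j}z_{k,j}\delta_{k,j}&\le c_{i,j}-z_{i,j}\quad\text{for each }j.\label{eq:limit}
\end{align}
\end{subequations}
No piece ever receives more than its size, including its reservation. Hence job $j$ receives at most $p_j$ overall and, by \eqref{eq:limit}, at most $c_{i,j}$ in $M_i$.

For the analysis, we compare the pieces with a partial schedule $o$. For each job $j$, put $\gamma_j(i,i)=\min\{z_{i,j},o_{i,j}\}$. Since $\sum_i o_{i,j}\le p_j$, the excesses $(o_{i,j}-z_{i,j})^+$ sum to no more than the surpluses $(z_{k,j}-o_{k,j})^+$. Cover the excesses by the surpluses in any way, and let $\gamma_j(k,i)$ be the amount taken from $k$ for $i$. Then
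\begin{subequations}
\begin{gather}
\sum_k\gamma_j(k,i)=o_{i,j},\qquad\sum_i\gamma_j(k,i)\le z_{k,j},\label{eq:marginals}\\
\sum_{k\ne i}\gamma_j(k,i)\le c_{i,j}-z_{i,j}.\label{eq:offdiag}
\end{gather}
\end{subequations}
In particular, for $k\ne i$,
\begin{align}\label{eq:support}
\gamma_j(k,i)>0\ \implies\ z_{k,j}>0\ \text{ and }\ z_{i,j}<c_{i,j}.
\end{align}

\begin{lem}\label{lem:balance}
There are prices $y_i\in[0,1]$ such that the total work served by \bal\ is at least
\[
\sum_i q_iy_i+\sum_{j,k,i}\gamma_j(k,i)\,w_{k,j}\big(1-e^{-L_{k,j}}-y_i\big)^+.
\]
\end{lem}
\textit{Proof of Lemma~\ref{lem:balance}:}
The program for slot $M_i$ has a concave, differentiable objective and linear constraints. It therefore has KKT multipliers $y_i\ge0$ for \eqref{eq:slot} and $\kappa_{i,j}\ge0$ for \eqref{eq:limit}. Say that piece $(k,j)$ \emph{faces} the price $y_i$ if $k=i$, and the price $y_i+\kappa_{i,j}$ otherwise. Let $h'=h-\delta$ be its new counter. The KKT conditions give two facts.
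\begin{enumerate}
    \item[(a)] If $\delta>0$, then $1-e^{-h'}$ is at least the price faced.
    \item[(b)] The value $1-e^{-h'}$ is at most the price faced. For $h'=0$ this is trivial.
\end{enumerate}
Write the work given to a piece as
\[
wz\delta=wz\int_{h'}^{h}(1-e^{-t})\,dt+wz\big(e^{-h'}-e^{-h}\big).
\]
By (a), the first term is at least $wz\delta$ times the price faced. Sum over all pieces and slots, and use complementary slackness. With $h^*$ denoting the final counter, the total work is at least
\begin{multline}\label{eq:split}
\sum_i q_iy_i+\sum_{i,j}\kappa_{i,j}(c_{i,j}-z_{i,j})\\
+\sum_{(k,j)}wz\big(e^{-h^*}-e^{-L}\big).
\end{multline}
Counters only decrease, so $e^{-h^*}-e^{-L}\ge0$. Together with (b), this shows that for every slot $M_i$ in the window of $j$,
\[
e^{-h^*}-e^{-L}\ge\big(1-e^{-L}-y_i\big)^+-\kappa_{i,j}\mathbf 1_{k\ne i}.
\]
In the last sum of \eqref{eq:split}, replace $z_{k,j}$ by the lower bound $\sum_i\gamma_j(k,i)$ and apply this inequality. By \eqref{eq:offdiag} and $w\le1$, the subtracted $\kappa$-terms are covered by the second sum of \eqref{eq:split}. This gives the claimed bound. Finally, replacing $y_i$ by $\min\{y_i,1\}$ does not increase that bound.
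\qedsymbol

As a first application, we recover the water-filling guarantee of~\cite{KP} in the presence of speed limits. The new part of the next statement is its tightness for DSL.

\begin{cor}\label{cor:blind}
If an exact profile is revealed slot by slot, the optimal worst-case loss is a fraction $1/e$ of $V$.
\end{cor}
\textit{Proof of Corollary~\ref{cor:blind}:}
Cut each job in any way that satisfies \eqref{eq:cut}, and set $w=L=1$ for all pieces. There are then no reservations, and we offer $q_i=v_i$. Let $o$ witness exactness, so that $v_i=\sum_{j,k}\gamma_j(k,i)$. In Lemma~\ref{lem:balance}, each unit of $\gamma$ contributes $y_i+(1-1/e-y_i)^+\ge1-1/e$. The lower bound is Theorem~\ref{thm:lower}(iii).
\qedsymbol

From here on, the profile is known in advance. We discard slots of volume zero and replace each $p_j$ by $\min\{p_j,\sum_i c_{i,j}\}$, with the sum over the remaining slots. This does not change the set of partial schedules within the profile. For an exact profile, it changes no workload.

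\subsection{An optimal rule for rigid late jobs}\label{sec:pb}
\subsubsection{Algorithm formulation}
The rule \emph{Plan and Balance} (\pb) cuts all early jobs at time $0$. Writing $Z_i=\sum_j z_{i,j}$, it minimizes $\sum_i Z_i^2/v_i$ subject to \eqref{eq:cut}. This is the offline problem solved by \focs\ in~\cite{WAGHH}, except that the load of a slot is measured against its volume instead of its length. Put
\[
L_i=\min\{1,\ v_i/Z_i-1\},
\]
with $L_i=1$ if $Z_i=0$. Every piece with home slot $M_i$ gets the parameters $w=L=L_i$.

In slot $M_i$, the rule first runs the late jobs at their speed limits. Let $Q_i$ be the volume that remains. It serves a fraction $Q_i/v_i$ of each reservation for $M_i$, and offers $q_i=L_iQ_i$ to \bal.

\subsubsection{Algorithm analysis}
\begin{thm}\label{thm:pb}
If the profile is exact and all late jobs are rigid, then \pb\ stays within the profile and has loss at most $\lambda(\eta)V$, where $\eta$ is the late share.
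\end{thm}
\textit{Proof of Theorem~\ref{thm:pb}:}
Take a schedule that witnesses exactness, and let $o$ be its restriction to the early jobs. Rigid jobs have only one complete schedule, so $\sum_j o_{i,j}=Q_i\in[0,v_i]$.

Optimality of the plan gives
\begin{align}\label{eq:kkt}
z_{k,j}>0,\ z_{i,j}<c_{i,j}\ \implies\ Z_k/v_k\le Z_i/v_i,
\end{align}
since otherwise moving a little work from $M_k$ to $M_i$ would improve it. Suppose that $T=\{k\mid Z_k>v_k\}$ is not empty. By \eqref{eq:kkt}, every job with planned work in $T$ is planned at its limit outside $T$. So $o$ puts at least $\sum_{k\in T}Z_k>\sum_{k\in T}v_k$ into $T$, which is impossible. Hence $L_i\in[0,1]$ for all $i$.

The reservations for $M_i$ sum to $(1-L_i^2)Z_i=(1-L_i)v_i$. Indeed, $Z_i=v_i/(1+L_i)$ if $L_i<1$, and both sides vanish if $L_i=1$. Thus \pb\ serves $(1-L_i)Q_i$ from reservations and stays within the profile.

By Lemma~\ref{lem:balance} and \eqref{eq:marginals}, the early jobs receive at least
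\[
\sum_{j,k,i}\gamma_j(k,i)\Big[1-L_i(1-y_i)+L_k\big(1-e^{-L_k}-y_i\big)\Big].
\]
If $\gamma_j(k,i)>0$, then $L_i\le L_k$ by \eqref{eq:support} and \eqref{eq:kkt}. As $y_i\le1$, the bracket is then at least $1-L_ke^{-L_k}$. Since $o$ completes the early jobs, $\sum_i\gamma_j(k,i)=z_{k,j}$. The loss is therefore at most $\sum_k Z_kL_ke^{-L_k}$.

Let $\psi(t)=te^{-t}$ for $0\le t\le1$ and $\psi(t)=1/e$ for $t\ge1$. This function is concave and non-decreasing. Let $W=\sum_kZ_k=(1-\eta)V$. If $W=0$, nothing is lost. Otherwise, Jensen's inequality bounds the loss by
\[
\sum_{k:\,Z_k>0}Z_k\,\psi\Big(\frac{v_k}{Z_k}-1\Big)\le W\psi\Big(\frac VW-1\Big)=\lambda(\eta)V,
\]
as claimed.
\qedsymbol

The proof only uses that the early jobs are \emph{known} at time $0$. It therefore also covers flexible EVs that book in advance and arrive later.

\begin{cor}\label{cor:golden}
For exact profiles and rigid late jobs with share $\eta\in(0,1)$, the optimal worst-case loss is a fraction $\lambda(\eta)$ of $V$, for deterministic and randomized rules alike. The maximum over $\eta$ is $\phi^{-2}e^{-1/\phi}=0.2058\ldots$, where $\phi=(1+\sqrt5)/2$.
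\end{cor}
\textit{Proof of Corollary~\ref{cor:golden}:}
Combine Theorems~\ref{thm:lower}(i) and~\ref{thm:pb}. The function $\lambda$ decreases on $[1/2,1]$. On $(0,1/2]$, its logarithmic derivative $1/\eta-1/(1-\eta)^2$ is decreasing and vanishes at $\eta=\phi^{-2}$, where $\eta/(1-\eta)=1/\phi$.
\qedsymbol

Since $\lambda_2>0.2155$, flexible late jobs make the problem strictly harder than rigid ones.

\subsection{A rule for arbitrary arrivals}\label{sec:rb}
When flexible jobs keep arriving, reservations have to be made online as well. The more of a slot is already reserved, the smaller the fraction of a new piece that we reserve in it. For $L>0$, define
\[
w(L)=\int_0^\infty\frac{e^{-t}}{L+t}\,dt,\qquad a(L)=1-L\,w(L).
\]
Note that $a(L)=\int_0^\infty e^{-t}\frac{t}{L+t}\,dt$. Both functions are thus positive, strictly decreasing, and tend to $0$ as $L\to\infty$. Integration by parts gives $w'=w-1/L$, and hence
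\begin{align}\label{eq:ode}
a'=a-w.
\end{align}
Let $L_0=0.4348\ldots$ be the solution of $w(L_0)=1$, and put
\[
\Gamma=1-L_0e^{-L_0}=0.7185\ldots
\]
To check the value, note that $w(L)=e^LE_1(L)$, where $E_1$ is the exponential integral. As $E_1(0.435)<0.6472<e^{-0.435}$, we have $L_0<0.435$ and so $\Gamma>0.718$.

\subsubsection{Algorithm formulation}
The rule \emph{Reserve and Balance} (\rb) keeps a level $\Lambda_i$ for each slot, initially $L_0$. It maintains that the unreserved volume of $M_i$ is $w(\Lambda_i)v_i$. Jobs are handled one at a time upon release. For job $j$ and each slot $M_i$ in its window, define
\[
\varphi_i(\theta)=v_i\,\frac{\big(w(\Lambda_i)-w(\theta)\big)^+}{a(\theta)},\qquad\theta\ge L_0.
\]
This function is continuous and zero up to $\Lambda_i$. Beyond $\Lambda_i$, it is strictly increasing and unbounded. The rule then takes three steps.
\begin{enumerate}
    \item Choose $\theta$ such that the sizes $z_{i,j}=\min\{c_{i,j},\varphi_i(\theta)\}$ sum to $p_j$. Such a value exists by continuity.
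    \item Let $L_{i,j}\ge\Lambda_i$ be the solution of $\varphi_i(L_{i,j})=z_{i,j}$, and put $w_{i,j}=w(L_{i,j})$.
    \item Raise $\Lambda_i$ to $L_{i,j}$.
\end{enumerate}
The parameters are admissible, since $w(L)\le1$ and $Lw(L)<1$ for $L\ge L_0$. With $\Lambda_i$ denoting the old level, the reservation of piece $(i,j)$ is
\begin{align}\label{eq:reserve}
a(L_{i,j})\,z_{i,j}=v_i\big(w(\Lambda_i)-w(L_{i,j})\big),
\end{align}
so the invariant is preserved.

In slot $M_i$, after handling the jobs released at its start, the rule serves all reservations for $M_i$ in full. It offers $q_i=w(\Lambda_i)v_i$ to \bal. It thus stays within the profile.

\subsubsection{Algorithm analysis}
\begin{thm}\label{thm:rb}
For every instance and every profile known in advance, \rb\ delivers at least $\Gamma$ times the work of any partial schedule within the profile. In particular, for an exact profile its loss is at most $L_0e^{-L_0}V\le0.282\,V$.
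\end{thm}
\textit{Proof of Theorem~\ref{thm:rb}:}
Let $o$ be a partial schedule within the profile, and let $\Lambda_i^*$ be the final level of $M_i$. This is also its level when \bal\ is called for $M_i$. We first claim that
\begin{align}\label{eq:order}
\gamma_j(k,i)>0\ \implies\ L_{k,j}\le\Lambda_i^*.
\end{align}
Levels only increase, so $L_{i,j}\le\Lambda_i^*$. This settles $k=i$. For $k\ne i$, let $\theta$ be the value chosen for $j$, and use \eqref{eq:support}. From $z_{k,j}>0$ we get $L_{k,j}\le\theta$, and from $z_{i,j}<c_{i,j}$ we get $L_{i,j}\ge\theta$. This proves \eqref{eq:order}.

Next, we divide each reservation between its slot and its piece. Define
\[
\Phi(L)=\int_{L_0}^{L}(1-e^{-t})\big(-w'(t)\big)\,dt\ge0.
\]
By \eqref{eq:reserve}, a piece of size $z$ that raises the level of $M_i$ to $L$ increases $v_i\Phi(\Lambda_i)$ by at most $(1-e^{-L})a(L)z$. The reservations therefore sum to at least
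\[
\sum_i v_i\Phi(\Lambda_i^*)+\sum_{k,j}z_{k,j}\,a(L_{k,j})e^{-L_{k,j}}.
\]
Add the bound of Lemma~\ref{lem:balance}. All terms are non-negative, and \eqref{eq:marginals} gives $v_i\ge\sum_{j,k}\gamma_j(k,i)$ and $z_{k,j}\ge\sum_i\gamma_j(k,i)$. The delivered work is thus at least $\sum_{j,k,i}\gamma_j(k,i)R_{j,k,i}$, where
\begin{multline*}
R_{j,k,i}=\Phi(\Lambda_i^*)+w(\Lambda_i^*)y_i+a(L)e^{-L}\\
+w(L)\big(1-e^{-L}-y_i\big)^+
\end{multline*}
and $L=L_{k,j}$. The values $\gamma_j(k,i)$ sum to the work of $o$. It remains to show that $R_{j,k,i}\ge\Gamma$ whenever $\gamma_j(k,i)>0$.

Put $y=\min\{y_i,1-e^{-L}\}$. Replacing $y_i$ by $y$ does not increase $R_{j,k,i}$. The function $\Lambda\mapsto\Phi(\Lambda)+w(\Lambda)y$ has derivative $-w'(\Lambda)(1-e^{-\Lambda}-y)$, which is non-negative for $\Lambda\ge L$. By \eqref{eq:order}, we may therefore also replace $\Lambda_i^*$ by $L$. The terms in $y$ cancel, which leaves
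\[
R_{j,k,i}\ge H(L):=\Phi(L)+w(L)(1-e^{-L})+a(L)e^{-L}.
\]
By \eqref{eq:ode}, $H'(L)=e^{-L}\big(w(L)+a'(L)-a(L)\big)=0$. Hence
\[
H(L)=H(L_0)=1-e^{-L_0}+(1-L_0)e^{-L_0}=\Gamma,
\]
which completes the proof.
\qedsymbol

\section{Conclusion}\label{sec:conclusion}
We have quantified the observation of~\cite{WAGHH} that a feasible charging profile cannot always be followed online. Table~\ref{tab:summary} collects the results. Speed limits can make more than a fifth of the energy undeliverable, even when the profile is predicted without error. The prediction is nevertheless useful, as it lowers the worst-case loss from $1/e$ to less than $0.282$. By Lemma~\ref{lem:imbalance}, the same figures apply to the energy that must be drawn above the profile if every EV is to be fully charged.

\begin{table}[t]
\caption{Optimal worst-case loss as a fraction of the total demand, for exact profiles on a known time grid.}
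\label{tab:summary}
\centering
\begin{tabular}{l|l|c}
Profile & Late jobs & Loss\\\hline
known in advance & rigid & $\phi^{-2}e^{-1/\phi}=0.2058\ldots$\\
known in advance & arbitrary & between $0.2155$ and $0.282$\\
revealed slot by slot & arbitrary & $1/e=0.3678\ldots$
\end{tabular}
\end{table}

The exact value in the middle row remains open. Rule \rb\ never moves a reservation, so replanning is a natural way to try to improve it. Furthermore, our hard instances use slot lengths and speeds that range over many orders of magnitude. The upper bounds also apply to equal slots and to the energy-optimal profile computed by \focs, but our lower bounds do not cover these two cases. Their optimal losses may well be smaller.

\end{document}
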